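# QUALIFICATIONS FOR THE EXISTENCE OF KUHN–TUCKER POINTS ON COMPACT SUBANALYTIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which constraints have the property that the Kuhn–Tucker conditions have at least one solution for every differentiable objective function. Necessary and sufficient conditions are obtained when the constraint set is compact and subanalytic, and either is the closure of its interior or has dimension at least three at every point. If such a set is the closure of a connected open set, a failure of Lagrange regularity at one point yields a differentiable objective with no Kuhn–Tucker point anywhere. For continuously differentiable objectives the corresponding property is undecidable, even for a single polynomial inequality.

## 1. Introduction

Let $f$, $g_i$ and $r_i$ be differentiable functions on $R^n$, and let $D\subseteq R^n$.

*Problem 1.* Maximize $f(x)$ subject to

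$$g_i(x)\le 0\quad(i=1,\dots,m),\qquad r_i(x)=0\quad(i=1,\dots,k),\qquad x\in D.$$

The multiplier rule tells us to look for the optimum among the solutions of the Kuhn–Tucker conditions. This advice can fail in two ways. The list of solutions may omit the optimum, or, worse, it may be empty. Constraint qualifications are designed to prevent the first failure. Here we ask exactly what must be assumed of the constraints to prevent the second.

In 1971, Gould and Tolle [9] settled the first question. They called $(g,r,D)$ Lagrange regular at $x_0$ if the Kuhn–Tucker conditions hold there for every objective with a constrained local maximum at $x_0$. They proved this equivalent to an equality of polar cones, now usually named after Guignard [10]. When the equality fails, they construct an objective for which the conditions miss $x_0$. Rockafellar and Wets [16, Theorem 6.11] showed that this objective can be taken continuously differentiable, with $x_0$ as its only global maximizer. Related results concern sequential optimality conditions [1] and problems on manifolds [3]. The validity of qualifications under perturbation and in generic families is studied in [5] and [11].

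These converse theorems exclude only the point $x_0$. On a nonconvex set the objective will ordinarily have other local maxima, local minima and saddle points at which the conditions do hold. Indeed, for smooth regular problems Morse theory forces such points to exist [13]. One would therefore expect the answer to our question to depend on the homotopy type of the constraint set. We know of no earlier treatment of the question.

We answer it for compact subanalytic constraint sets of two kinds. If the set is the closure of its interior, every differentiable objective has a Kuhn–Tucker point if and only if $(g,r,A)$ is Lagrange regular throughout some nonempty compact set $A$ of feasible points. Thus the answer rests on the dependence of regularity upon the third member of the triple, which was stressed in [9]. If the interior is connected, the condition is simply Lagrange regularity at every feasible point, whatever the homotopy type. A second criterion covers sets of dimension at least three at every point, with arbitrary singularities.

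The objectives here are differentiable on all of $R^n$, as in [9, Remark 1]. Their gradients need not be continuous, and this matters. For continuously differentiable objectives the homotopy type does intervene, and no algorithmically testable criterion exists.

Two ideas in the proof have known sources. Cancelling superfluous extrema on a compact manifold goes back to Morse [15]; see also [14, §8]. That a level curve of a differentiable function of two variables can branch where the gradient is nonzero appears in Elekes [7]. We prove the versions we need, for the noncompact smooth pieces of a singular set and for saddles of every index.

## 2. Notation and terminology

Let $S$ be the constraint set of Problem 1. For $x\in A\subseteq R^n$, the cone of tangents $T(A,x)$ consists of the limits of $\lambda_j(x_j-x)$, where $x_j\in A$, $x_j\to x$ and $\lambda_j\ge0$. Its polar cone is $T'(A,x)$. For $x\in S$ put

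$$K(x)=\Big\{\sum_i\psi_i\nabla r_i(x)+\sum_i u_i\nabla g_i(x):\ u_i\ge0,\ u_ig_i(x)=0\Big\}.$$

A *Kuhn–Tucker point* of $f$ is a point $x\in S$ with $\nabla f(x)\in K(x)$. It is shown in [9] that

$$K(x)\subseteq T'(S,x),\tag{2.1}$$

$$\nabla f(x)\in T'(A,x)\quad\text{if $f$ has a local maximum on $A$ at $x$},\tag{2.2}$$

and that $(g,r,D)$ is Lagrange regular at $x$ exactly when equality holds in (2.1). The other points of $S$ will be called *irregular*. If $A\subseteq S$, the triple $(g,r,A)$ has constraint set $A$ and the same cones $K(x)$.

**DEFINITION 1.** The triple $(g,r,D)$ is *Lagrange solvable* if every function differentiable on $R^n$ has a Kuhn–Tucker point.

Except in Remark 3, $S$ is assumed nonempty, compact and subanalytic. The last requirement holds, for example, if $g$ and $r$ are analytic and $D$ is semialgebraic.

Globally subanalytic sets and functions will be called *tame*. They form an o-minimal structure containing the semialgebraic sets and the compact subanalytic sets. In particular, a tame set has finitely many components, each tame. We use the following facts [4], [6].

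(i) The set $\Sigma$ of points of $S$ near which $S$ is not an analytic submanifold is closed, tame and nowhere dense in $S$.

(ii) A continuous tame function on a compact set which vanishes at $w$ is $O(\|x-w\|^\theta)$ for some $\theta>0$.

(iii) Each closed tame set $Z$ is the zero set of a tame $C^2$ function $\eta_Z\ge0$ on $R^n$.

(iv) Given finitely many tame sets, $R^n$ has a finite Whitney stratification by connected tame analytic manifolds such that each given set is a union of strata. For each stratum $N'$, the frontier $\overline{N'}\setminus N'$ is a union of strata of lower dimension.

(v) If a stratum $N$ lies in the frontier of $N'$, then each $p\in N$ is a limit of points of $N'\cap(p+T(N,p)^\perp)$. This is a consequence of Thom's first isotopy lemma [8, Part I, Chapter 1].

**DEFINITION 2.** The components of $S\setminus\Sigma$ are the *sheets* of $S$, and their closures are the *closed sheets*.

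Each sheet is a manifold which is open in $S$, and the closed sheets cover $S$. If $S$ is the closure of its interior, then $\Sigma=\partial S$ and the sheets are the components of the interior.

**DEFINITION 3.** Let $w_1,\dots,w_J$ be distinct points of $S$, forming a set $W$, and let $y_j\in R^n\setminus K(w_j)$. The sequence of pairs $(w_j,y_j)$ is a *half-ladder* if

(L1) every closed sheet $F$ meets $W$, and $y_j\in T'(F,w_j)$ for the first $j$ with $w_j\in F$.

It is a *ladder* if, in addition,

(L2) for every closed sheet $F$, we have $-y_j\in T'(F,w_j)$ for the last $j$ with $w_j\in F$;

(L3) for any closed sheets $F$ and $F'$, equal or not, $F\cap F'$ either lies in $W$ or contains at least two points of $W$.

By a *Morse function* we mean a $C^\infty$ function on a manifold which has finitely many critical points, all nondegenerate. A *saddle* is a nondegenerate critical point which is not a local extremum.

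## 3. Statement of the theorems

The first theorem is intended for inequality constraints.

**THEOREM 1.** *Let $S$ be compact, subanalytic and equal to the closure of its interior. The following are equivalent.*

(a) *The triple $(g,r,D)$ is Lagrange solvable.*

(b) *Every $C^1$ objective has a Kuhn–Tucker point which is not a saddle in the interior of $S$.*

(c) *There is a nonempty compact set $A\subseteq S$ such that $(g,r,A)$ is Lagrange regular at every point of $A$.*

*In* (c) *one may take $A$ to be a union of closed sheets.*

**COROLLARY 1.** *Suppose also that the interior of $S$ is connected. Then $(g,r,D)$ is Lagrange solvable if and only if it is Lagrange regular at every point of $S$. In fact, if $a\in S$ and $y\in T'(S,a)\setminus K(a)$, there is a differentiable $f$ with $\nabla f(a)=y$ which has $a$ as its only constrained local maximizer and has no Kuhn–Tucker point.*

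The second theorem permits equality constraints and sheets of different dimensions.

**THEOREM 2.** *Let $S$ be compact and subanalytic, with $\nu$ sheets, each of dimension at least three. Then $(g,r,D)$ is Lagrange solvable if and only if it has no ladder. If it has a ladder, it has one with at most $\nu(\nu+1)$ terms.*

**COROLLARY 2.** *Suppose also that $\nu=1$ and that there are no inequality constraints. Then the Lagrange equations have a solution for every differentiable objective if and only if at most one point of $S$ is irregular.*

Suppose that $D=R^n$ and the constraints are polynomials with real algebraic coefficients. Then the criterion of Theorem 1 is decidable. The components of the interior can be computed, and regularity throughout a union of their closures can be tested by quantifier elimination [2]. Requiring continuous gradients destroys this.

**THEOREM 3.** *Consider single constraints $g\le0$ in $D=R^{12}$, where $g$ is a polynomial with real algebraic coefficients, $S$ is a compact connected domain with smooth boundary, and exactly one point is irregular. No algorithm decides, given such a $g$, whether every $C^1$ objective has a Kuhn–Tucker point.*

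## 4. Proof of the theorems

The main task is to construct an objective from a sequence $(w_j,y_j)$. Lemmas 4.1–4.6 do this in two cases at once.

*Case I.* The set $S$ is the closure of its interior, $n\ge2$, and the sequence is a half-ladder each of whose points is first in some closed sheet. Here we write $S^*=R^n\setminus\operatorname{int}S$. Since $y_j\ne0$, (L1) implies $W\subseteq\partial S$.

*Case II.* Every sheet has dimension at least three, and the sequence is a ladder.

If $w_i$ and $w_j$ are the first and last points of $W$ in a closed sheet $F$, put $\beta_F=-i$. Put $\alpha_F=-\infty$ in Case I and $\alpha_F=-j$ in Case II.

We first deal with the singular points. The local extrema on the sheets are removed next, and the saddles last.

**LEMMA 4.1.** *There is a differentiable function $f$ on $R^n$, of class $C^1$ in Case I, such that:*

(a) *$f(w_j)=-j$ and $\nabla f(w_j)=y_j$;*

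(b) *$\alpha_F<f<\beta_F$ on $F\setminus W$ for each closed sheet $F$;*

(c) *at each $x\in\Sigma\setminus W$ we have $\nabla f(x)\notin T'(S,x)$, and in Case I also $-\nabla f(x)\notin T'(S^*,x)$;*

(d) *$f$ is a Morse function on $M\setminus W$ for each sheet $M$.*

*Proof.* We begin with a tame function, $C^2$ off $W$, which satisfies (a) and, for some $\gamma>0$,

$$\alpha_F+\gamma\operatorname{dist}(x,W)^2\le f(x)\le\beta_F-\gamma\operatorname{dist}(x,W)^2\qquad(x\in F).\tag{4.1}$$

Let $w=w_j$. Let $A$ be the union of the closed sheets with $\beta_F=-j$, and $B$ the union of those with $\alpha_F=-j$. A closed sheet of the first kind and one of the second share no point of $W$ other than $w$. Hence (L3) gives $A\cap B\subseteq\{w\}$. In Case I, $B$ is empty.

By (L1), the quotient $\max(\langle y_j,x-w\rangle,0)/\|x-w\|$ tends to zero as $x\to w$ in $A$. By (L2), the same holds for $-y_j$ on $B$. Fact (ii) gives a rational $\theta\in(0,1)$ such that, near $w$,

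$$\langle y_j,x-w\rangle\le\tfrac12\|x-w\|^{1+\theta}\ \text{ on }A,\qquad \langle y_j,x-w\rangle\ge-\tfrac12\|x-w\|^{1+\theta}\ \text{ on }B.$$

Put $\sigma=-1$ if $B$ is empty. Otherwise put $\sigma=(\eta_A-\eta_B)/(\eta_A+\eta_B)$ for $x\ne w$ and $\sigma(w)=0$. Define

$$f_w(x)=-j+\langle y_j,x-w\rangle+\sigma(x)\|x-w\|^{1+\theta}.$$

Since $|\sigma|\le1$, this function is differentiable at $w$ with gradient $y_j$. It satisfies (4.1) near $w$, and in Case I it is $C^1$.

If $p\in S\setminus W$, then $\alpha_{F'}<\beta_F$ for all closed sheets $F,F'$ containing $p$. In Case II this follows from (L3). So a suitable constant $f_p$ satisfies (b) near $p$.

Cover $S$ by finitely many small balls on which these local functions are valid, the closure of each containing no point of $W$ except possibly its center. Combine the functions by a tame $C^2$ partition of unity. The result equals $f_w$ near each $w\in W$ and satisfies (b). By compactness it satisfies (4.1).

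We shall repeatedly use the following perturbation. Let $Z\supseteq W$ be closed and tame, and let $N$ be a tame analytic manifold disjoint from $Z$. Replace $f$ by $f+\eta_Z\ell$, with $\ell$ affine. Values and gradients on $Z$ do not change. Since $\eta_Z=O(\operatorname{dist}(x,W)^2)$ on $S$, (4.1) persists for small $\ell$, with a smaller $\gamma$. At each point of $N$, the differential of $\eta_Z\ell|_N$ takes every value as $\ell$ varies. By parametric transversality [12, Chapter 3], for almost every $\ell$ the critical points on $N$ are nondegenerate. They form a discrete tame set, which is finite.

Take a stratification as in (iv) for $S$, $\Sigma$ and $W$. We obtain (c) on the strata in $\Sigma\setminus W$ by induction on their dimension $l$. Let $Z$ be the union of $W$ and the strata in $\Sigma$ of dimension less than $l$. Perturb $f$ so that it has finitely many critical points on each $l$-dimensional stratum $N\subseteq\Sigma\setminus W$. At the other points of $N$, vectors tangent to $N$ establish (c).

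Let $p$ be one of the critical points. By (i) and (v), there is a unit vector $e\in T(S,p)$ normal to $N$. In Case II put $y=e$. In Case I, (v) also gives a unit vector $e^*\in T(S^*,p)$ normal to $N$. We may take $e^*\ne e$, because $-e$ belongs to at least one of these two cones. Put $y=e-e^*$, so that $\langle y,e\rangle>0>\langle y,e^*\rangle$.

In either case add to $f$ the function

$$\zeta(x)\,\langle y-\nabla f(p),\,x-\pi(x)\rangle.$$

Here $\pi$ is the nearest point retraction onto $N$, and $\zeta$ is a tame $C^2$ cutoff with values in $[0,1]$, equal to $1$ near $p$. This leaves $f|_N$ unchanged. Since $y$ and $\nabla f(p)$ are normal to $N$, the new gradient at $p$ is $y$. If the support of $\zeta$ is small, it misses $Z$, the other $l$-dimensional strata and the other critical points, and (4.1) persists. This completes the induction.

Finally, perturb with $Z=\Sigma\cup W$, so that $f$ has finitely many critical points on each $M\setminus W$, all nondegenerate. This property is open in the strong $C^2$ topology on $R^n\setminus Z$, in which the $C^\infty$ functions are dense [12, Chapter 2]. Choose a smooth approximation whose error, together with its gradient, is bounded by a small multiple of $\operatorname{dist}(x,Z)^2$. Extended by zero, the error is $C^1$ with zero gradient on $Z$. The resulting function has all the stated properties. ∎

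All further changes will have compact support in one of the manifolds $M\setminus W$. Composing with a tubular retraction and multiplying by a smooth cutoff extends such a change to $R^n$. The extension is equally differentiable and vanishes near the rest of $S$. Thus (a) and (c) will be preserved.

**LEMMA 4.2.** *Let $f$ be a Morse function on a manifold of dimension $d\ge2$. Let $(t,z)\in R\times R^{d-1}$ be coordinates near an arc $\Gamma=[0,1]\times\{0\}$, and put $\varphi(t)=f(t,0)$. Suppose that*

$$\varphi'(0)>0,\qquad\varphi'(1)>0,\qquad\varphi(t)<\varphi(1)\quad(0\le t<1),$$

*and that $f=\varphi(t)-\|z\|^2$ near each critical point of $f$ on $\Gamma$. Then a change of $f$ in an arbitrarily small compact neighborhood of $\Gamma$ gives a Morse function from which the critical points on $\Gamma$ have disappeared. The changed values can be kept arbitrarily near $\varphi([0,1])$, and:*

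(a) *no new critical point is a local maximum;*

(b) *if $d\ge3$, no new critical point is a local minimum;*

(c) *if $\varphi'$ vanishes only at critical points of $f$, there are no new critical points.*

*Proof.* There is a smooth $H\ge\varphi$ on $[0,1]$, with $H'>0$, which equals $\varphi$ near both ends. To obtain it, take an affine function of small positive slope which exceeds $\varphi$ except on a short final interval where $\varphi'>0$. Pass from $\varphi$ up to this function near $0$, and return to $\varphi$ near $1$ by a smoothed maximum. Put $h=H-\varphi$, extended by zero. Choose $\epsilon\in(0,1)$ such that

$$(1-\lambda)\varphi'+\lambda H'>0\quad\text{on }[0,1]\quad\text{for }1-\epsilon\le\lambda\le1.\tag{4.2}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ near $0$, positive exactly on $[0,1)$, and such that

$$\chi''\ge-\chi'>0\quad\text{wherever}\quad0<\chi\le1-\epsilon.\tag{4.3}$$

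The function $\exp(-3\sigma/(1-\sigma))$, flattened near $\sigma=0$, will serve. Define

$$f_\delta=f+h(t)\chi(\|z\|/\delta).$$

On $\Gamma$ we have $\partial_tf_\delta=H'>0$. For small $\delta$, the critical points of $f$ off $\Gamma$ lie outside the closed tube $0\le t\le1$, $\|z\|\le\delta$.

Suppose that $\delta_j\to0$ and that $(t_j,z_j)$ is a critical point of $f_{\delta_j}$ in the tube. Pass to a subsequence with $t_j\to t^*$ and $\sigma_j=\|z_j\|/\delta_j\to\sigma^*$. The equation in $t$ gives, in the limit,

$$(1-\chi(\sigma^*))\varphi'(t^*)+\chi(\sigma^*)H'(t^*)=0.\tag{4.4}$$

By (4.2), $\chi(\sigma^*)<1-\epsilon$, so $z_j\ne0$ for large $j$. The equations in $z$ read

$$\nabla_zf(t_j,z_j)=\mu_j\frac{z_j}{\|z_j\|},\qquad\mu_j=-\frac{h(t_j)\chi'(\sigma_j)}{\delta_j}\ge0.\tag{4.5}$$

If $\chi(\sigma^*)>0$, then (4.4) gives $\varphi'(t^*)<0$. Thus $h'(t^*)>0$, and since $h\ge0$ we get $h(t^*)>0$. Then $\mu_j\to\infty$, contrary to (4.5). Hence $\chi(\sigma^*)=0$ and $\varphi'(t^*)=0$.

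The point $(t^*,0)$ is not critical for $f$, since otherwise the left side of (4.5) would be $-2z_j$. This proves (c). It also shows that $\mu_j\to\|\nabla_zf(t^*,0)\|>0$.

By (4.3), the second derivative of $f_{\delta_j}$ at $(t_j,z_j)$ in the direction $z_j/\|z_j\|$ is at least $\mu_j/\delta_j-C$, with $C$ independent of $j$. If $d\ge3$, there is a unit $z$-direction orthogonal to $z_j$, and in that direction the second derivative is at most $C-\mu_j/\|z_j\|$.

Thus, for small $\delta$, the Hessian at each new critical point has a positive eigenvalue, and also a negative one if $d\ge3$. These points form a compact set. A $C^2$-small perturbation near that set produces a Morse function and preserves these properties. ∎

**LEMMA 4.3.** *The function of Lemma 4.1 can be changed so that it has no local maximum on any $M\setminus W$, and in Case II no local minimum, while retaining* (a)–(d).

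*Proof.* The manifold $M\setminus W$ is connected, since its dimension is at least two. With $F=\overline M$, the supremum of $f$ on it is $\beta_F$ and is not attained.

Let $p$ be a local maximum. Take a short segment of an axis through $p$ in a Morse chart. Continue it to an embedded arc which avoids the other critical points and ends where $f>f(p)$. By Sard's theorem, the restriction of $f$ to the arc attains a regular value greater than $f(p)$. Stop the arc where it first attains that value.

In tubular coordinates agreeing with the Morse chart near $p$, Lemma 4.2 applies. It removes $p$, creates no local maximum, and keeps the values in $(\alpha_F,\beta_F)$. Finitely many such steps remove all the maxima.

In Case II apply the same procedure to $-f$. By Lemma 4.2(b), no maximum of $f$ reappears. ∎

Case I requires a different argument for the minima.

**LEMMA 4.4.** *In Case I the local minima in $\operatorname{int}S$ can be removed by smooth changes with compact support in $\operatorname{int}S$, without creating critical points.*

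*Proof.* We first note that $\nabla f\ne0$ on $\partial S$, and that no point of $\partial S$ is a local minimizer of $f$ on $S^*$. Off $W$ this follows from Lemma 4.1(c). Suppose that $w_j$ is first in $F=\overline M$. Then $y_j\ne0$, so $w_j$ is not interior to $F$. Since punctured balls are connected, $w_j$ is a limit of points of $\partial M\setminus W\subseteq S^*$. At those points $f<f(w_j)$.

Let $p$ be an interior local minimum. For $t>f(p)$ let $U_t$ be the component of $\{x\in R^n:f(x)<t\}$ containing $p$. Put

$$c=\sup\{t:U_t\subseteq\operatorname{int}S\},\qquad U=U_c=\bigcup_{t<c}U_t.$$

Then $f(p)<c<\infty$, $U\subseteq\operatorname{int}S$, and $f=c$ on $\partial U$.

Suppose that $v\in\partial U\cap\partial S$. Since $f$ is $C^1$ and $\nabla f(v)\ne0$, there is a neighborhood $V$ of $v$ such that $V\cap\{f<c\}$ is connected. This set lies in $U$. Hence $v$ minimizes $f$ on $V\cap S^*$, which is impossible. Therefore $\overline U\subseteq\operatorname{int}S$.

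No point of $\partial U$ is a local minimum. Near such a point the set $\{f<c\}$ is connected, except at a saddle of index one, where it consists of two sectors. Suppose that at every point of $\partial U$ this whole local set lay in $U$. Then $\overline U$ would have a compact neighborhood in $\operatorname{int}S$ with $f>c$ on its boundary, contrary to the definition of $c$. So there is a saddle $o\in\partial U$ with a Morse chart

$$f=c-\tau^2+\|z\|^2,\qquad \tau\in R,$$

in which the negative $\tau$-axis lies in $U$ and the positive $\tau$-axis misses $U$.

Choose $\epsilon>0$ so small that the positive axis reaches the level $c-3\epsilon$ within the chart. Replace $f$ on $U$ by $\vartheta\circ f$, where $\vartheta$ is smooth, $\vartheta'>0$, $\vartheta>c-2\epsilon$, and $\vartheta(t)=t$ for $t\ge c-\epsilon$. The critical points and their indices do not change.

Use a metric which is Euclidean in Morse charts at the minima. Descending gradient trajectories starting in $U$ stay in compact subsets of $U$. Almost every one approaches a minimum, and does so along a ray of its chart. Hence the negative $\tau$-axis can be continued to a smooth arc along which $f$ has negative derivative until it reaches a minimum $p'\in U$ along a ray.

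Prolong this arc slightly beyond $p'$. At the other end prolong it through $o$ to the level $c-3\epsilon$, which is its lowest level, and orient it toward that end. Choose tubular coordinates agreeing with the Morse charts at $p'$ and $o$, up to orthogonal changes. Lemma 4.2(c), applied to $-f$, removes $p'$ and $o$ and creates nothing. Induction on the number of minima completes the proof. ∎

In Case I the objective is still $C^1$. The next step gives up continuity of the gradient at finitely many points.

**LEMMA 4.5.** *Let $Q$ be a nondegenerate indefinite quadratic form on $R^d$, and let $\rho_0>0$. There is a differentiable function $G$ on $R^d$, smooth off the origin and equal to $Q$ for $\|x\|\ge2\rho_0$, whose gradient vanishes nowhere.*

*Proof.* Let $q$ be the restriction of $Q$ to the unit sphere. Zero is a regular value of $q$, and $q$ vanishes at some pair of antipodal points. Take a stereographic coordinate $\xi\in R^{d-1}$ in which these points are $0$ and $\infty$. For $s\ge1$ put

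$$q_s(\xi)=\frac{s^2+\|\xi\|^2}{s(1+\|\xi\|^2)}\,q(\xi/s).$$

The first factor is smooth and positive on the whole sphere, and $\xi\mapsto\xi/s$ is a diffeomorphism of the sphere. So $q_1=q$, and zero is a regular value of every $q_s$. Consequently there is a smooth function $\kappa:[1,\infty)\to(0,1]$ such that

$$\kappa(s)\,|\partial_sq_s|<|q_s|+\|\nabla q_s\|\tag{4.6}$$

on the sphere, the gradient being the spherical one.

Since $q$ vanishes at both poles, $|q(\xi)|\le C\|\xi\|/(1+\|\xi\|^2)$. Substitution shows that each $q_s$ obeys the same bound. As $s\to\infty$,

$$q_s(\xi)\to\frac{\langle\nabla_\xi q(0),\xi\rangle}{1+\|\xi\|^2}$$

uniformly for bounded $\xi$, and hence, by that bound, uniformly on the sphere. The limit is the restriction of a nonzero linear function $\ell$ on $R^d$.

Choose a smooth $\lambda(\rho)$ with $\lambda'>0$, equal to $\rho_0\rho$ for $\rho\le\rho_0$ and to $\rho^2$ for $\rho\ge2\rho_0$. Choose a smooth $s(\rho)\ge1$, equal to $1$ for $\rho\ge\rho_0$, such that

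$$\rho|s'(\rho)|\le\kappa(s(\rho)),\qquad s(\rho)\to\infty\quad\text{as }\rho\to0.$$

This is possible because $\int_0^{\rho_0}d\rho/\rho$ diverges. For unit vectors $\omega$ define

$$G(\rho\omega)=\lambda(\rho)\,q_{s(\rho)}(\omega),\qquad G(0)=0.$$

A critical point with $\rho\ge\rho_0$ would require $q=0$ and $\nabla q=0$. One with $0<\rho<\rho_0$ would require $\nabla q_s=0$ and $q_s+\rho s'\partial_sq_s=0$, contrary to (4.6). Finally $G(x)=\rho_0\ell(x)+o(\|x\|)$, so $G$ is differentiable at the origin with nonzero gradient. ∎

**LEMMA 4.6.** *In Cases I and II there is a differentiable $f$ with $\nabla f(w_j)=y_j$ and with $\nabla f(x)\notin T'(S,x)$ for all $x\in S\setminus W$. It has no Kuhn–Tucker point. In Case I there is also a $C^1$ objective all of whose Kuhn–Tucker points are interior saddles.*

*Proof.* After Lemmas 4.1, 4.3 and 4.4, the only points of $S\setminus W$ with $\nabla f(x)\in T'(S,x)$ are finitely many saddles on the sheets. Together with (2.1) and $y_j\notin K(w_j)$, this gives the last assertion. Applying Lemma 4.5 in disjoint Morse charts at the saddles gives the others. ∎

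*Proof of Theorem 1 and Corollary 1.* Assume (c), and let $x$ maximize $f$ on $A$. By (2.2), $\nabla f(x)\in T'(A,x)=K(x)$. This proves (a).

Suppose that $x$ is interior to $S$ but not to $A$. Take $x'\notin A$ close to $x$, and let $x''$ be a point of $A$ nearest to $x'$. Then $x''$ is interior to $S$, and

$$0\ne x'-x''\in T'(A,x'')=K(x'')\subseteq T'(S,x'')=\{0\},$$

a contradiction. So if $x$ is interior to $S$, it is an unconstrained local maximum and not a saddle. This proves (b).

Now suppose that no nonempty union of closed sheets has the property in (c). Put $A_1=S$. While $A_j$ is nonempty, choose

$$w_j\in A_j,\qquad y_j\in T'(A_j,w_j)\setminus K(w_j),$$

and let $A_{j+1}$ be the union of those closed sheets in $A_j$ which do not contain $w_j$. The process ends, and the points $w_j$ are distinct. Each is first in the closed sheets discarded at its step. For such a sheet $F$ we have $y_j\in T'(A_j,w_j)\subseteq T'(F,w_j)$.

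If $n\ge2$ we are in Case I, and Lemma 4.6 shows that both (a) and (b) fail. If $n=1$, the closed sheets are disjoint intervals, each with an endpoint $w_j$ at which $y_j$ points outward. A smooth function with slope $y_j$ on the corresponding interval has no Kuhn–Tucker point. This proves the theorem.

In Corollary 1 the only closed sheet is $S$, and $(a,y)$ is a half-ladder with one term. The function just constructed satisfies $\nabla f(x)\in T'(S,x)$ only at $a$. By (2.2) and compactness, $a$ is its only constrained local maximizer. ∎

*Proof of Theorem 2 and Corollary 2.* If a ladder exists, Lemma 4.6 applies. Conversely, let $f$ have no Kuhn–Tucker point. From each closed sheet choose a maximizer and a different point which is a minimizer. From each intersection of two different closed sheets choose two points, or all its points if there are fewer. At most $2\nu+\nu(\nu-1)$ points have been chosen.

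List them in order of nonincreasing $f$, and put $y_j=\nabla f(w_j)\notin K(w_j)$. The first and last listed points in a closed sheet maximize and minimize $f$ on it. So (L1) and (L2) follow from (2.2), while (L3) holds by construction.

In Corollary 2 each $K(x)$ is a subspace. The two ends of a ladder are then distinct irregular points. Conversely, suppose that $a\ne b$, $y\in T'(S,a)\setminus K(a)$ and $y'\in T'(S,b)\setminus K(b)$. Then $(a,y),(b,-y')$ is a ladder. ∎

One more lemma is needed for Theorem 3.

**LEMMA 4.7.** *Let $0$ be a regular value of a polynomial $P$, let $S=\{P\le0\}$ be compact, and let $a\in\partial S$. Describe $S$ by the single constraint $g=\|x-a\|^2P\le0$. Then $a$ is the only irregular point. If $S$ is diffeomorphic to a closed ball, some smooth objective has no Kuhn–Tucker point. If $S$ is not contractible, every $C^1$ objective has one.*

*Proof.* The first assertion holds because $a$ is the only boundary point where $\nabla g=0$.

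Let $\Phi$ be a diffeomorphism of $S$ onto the unit ball, and let $f$ be a smooth extension of $\langle\Phi(x),\Phi(a)\rangle$. Its gradient never vanishes on $S$ and lies in $T'(S,x)$ only for $x=a$. Since $K(a)=\{0\}$, there is no Kuhn–Tucker point.

Now let $f$ be any $C^1$ objective without Kuhn–Tucker points. Then $a$ is its only maximizer. At every other point of $S$ there is a vector $v$ with $\langle\nabla f,v\rangle>0$, and at boundary points $v$ may be taken strictly inward. Choose $c<f(a)$ such that $S\cap\{f\ge c\}$ lies in a contractible neighborhood of $a$ in $S$.

A partition of unity gives a smooth vector field on $S$, strictly inward on $\partial S$, along which $f$ has positive derivative on $S\cap\{f\le c\}$. In finite time its flow carries $S$ into $S\cap\{f\ge c\}$. Hence $S$ is contractible. ∎

*Proof of Theorem 3.* It follows from a theorem of Novikov that no algorithm decides whether a finite connected simplicial complex $X$ of dimension at most five is contractible; see [17, Appendix]. We reduce this problem to ours.

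The complex $X$ embeds in $R^{11}$, where it has a compact smooth regular neighborhood. Approximate a defining function of that neighborhood in the $C^1$ norm on a large ball, and add a high power of $\|x\|^2/C$ for suitable $C$. This shows that there is a rational polynomial $p$, having $0$ as a regular value, for which $Y=\{p\le0\}$ is compact and homotopy equivalent to $X$.

Such a $p$ can be found by exhaustive search. Regularity and compactness are decidable, and $Y$ can be triangulated effectively [2]. By simplicial approximation, a homotopy equivalence of finite complexes has a finite certificate.

Put $P(x,t)=p(x)+t^2$ and $S=\{P\le0\}\subseteq R^{12}$. Then $0$ is a regular value of $P$, and $S$ deformation retracts onto $Y$. Compute a point $a\in\partial S$ with algebraic coordinates, and form $g$ as in Lemma 4.7.

If $X$ is not contractible, every $C^1$ objective has a Kuhn–Tucker point. If $X$ is contractible, then $\partial Y$ is connected by duality. So $\partial S$, which is the double of $Y$, is simply connected. By Smale's theorem, a compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball [14, §9]. Hence some smooth objective has no Kuhn–Tucker point. An algorithm of the stated kind would therefore decide the contractibility of $X$. ∎

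## 5. Remarks

*Remark 1.* In Corollary 1 it is not enough that $S$ be connected. The constraints

$$-x_1\le0,\qquad\pm x_2-2x_1^2\le0,\qquad x_1^4-x_2^2\le0,\qquad(x_1-1)\big((x_1-1)^2+(x_2-\tfrac32)^2\big)\le0$$

describe two horns meeting at the origin. The point $(1,\frac32)$ of the upper horn is irregular. On the lower horn $A$ the active gradients are independent except at the origin, where $K(0)=\{y:y_1\le0\}=T'(A,0)$. Thus condition (c) of Theorem 1 holds.

*Remark 2.* Theorem 2 and Corollary 2 are false for sheets of dimension two. In $\mathbb C^2\times R$ take

$$|\zeta_1|^2=|\zeta_2|^2=1-\tau^2,\qquad\operatorname{Im}(\zeta_1^3\bar\zeta_2^{\,2})=0,\qquad D=\{\operatorname{Re}(\zeta_1^3\bar\zeta_2^{\,2})\ge0\}.$$

Then $S$ is a topological sphere, consisting of the points $(\rho e^{2i\theta},\rho e^{3i\theta},\tau)$ with $\rho=\sqrt{1-\tau^2}$. It has one sheet, and every point is regular. Multiply the imaginary part in the last equation by $\|x-a\|^2\|x-b\|^2$, where $a\ne b$ lie on the sheet. Exactly these two points become irregular, so a ladder exists.

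Suppose that a pole $o$ is not a Kuhn–Tucker point of $f$. The derivative of $f$ along the meridian $\theta$ is then a nonzero trigonometric polynomial orthogonal to $1$, $\cos\theta$ and $\sin\theta$. It therefore changes sign at least four times. By the Jordan curve theorem, $S\cap\{f\ne f(o)\}$ has at least three components, and each contains a local extremum. One of these extrema differs from $a$ and $b$, and it is a Kuhn–Tucker point. So the triple is Lagrange solvable.

We give no criterion for sets with sheets of dimension at most two which fall outside Theorem 1.

*Remark 3.* Subanalyticity in Corollary 1 cannot be replaced by smoothness of the constraints. Let $\Delta$ be a thin smooth closed neighborhood of a plane spiral arc making two turns, placed in $\frac12<\|x\|<1$. Every nonzero linear function has a strict local maximum on $R^2\setminus\operatorname{int}\Delta$, on the concave side of the spiral.

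Remove the interiors of the sets $2^{-j}\Delta$, $j\ge0$, from the closed disk of radius $2$. The remaining set $S$ is the closure of its connected interior. Describe it by one $C^\infty$ inequality whose gradient vanishes on $\partial S$ only at the origin and at one point of the outer circle. Since $T(S,0)=R^2$, only the latter point is irregular.

If $\nabla f(0)=0$, the origin is a Kuhn–Tucker point. Otherwise $2^j(f(2^{-j}x)-f(0))$ converges locally uniformly to a nonzero linear function. Then $f$ has constrained local maxima near the origin, and these are Kuhn–Tucker points.

*Remark 4.* The two classes of objectives already differ on a plane annulus. Take $\|a\|=2$ and

$$g(x)=\|x-a\|^2(\|x\|^2-1)(\|x\|^2-4).$$

By Lemma 4.7, every $C^1$ objective has a Kuhn–Tucker point. By Corollary 1, some differentiable objective has none. The equivalence of (a) and (b) in Theorem 1 locates the difference: on sets covered by that theorem, the only Kuhn–Tucker points which continuity of the gradient can force are interior saddles.

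## REFERENCES

[1] R. ANDREANI, J. M. MARTÍNEZ, A. RAMOS AND P. J. S. SILVA, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., 26 (2016), pp. 96–110.

[2] S. BASU, R. POLLACK AND M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] R. BERGMANN AND R. HERZOG, *Intrinsic formulation of KKT conditions and constraint qualifications on smooth manifolds*, SIAM J. Optim., 29 (2019), pp. 2423–2444.

[4] E. BIERSTONE AND P. MILMAN, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

[5] J. BOLTE, A. HOCHART AND E. PAUWELS, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[6] L. VAN DEN DRIES AND C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[7] M. ELEKES, *Level sets of differentiable functions of two variables with non-vanishing gradient*, J. Math. Anal. Appl., 270 (2002), pp. 369–382.

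[8] M. GORESKY AND R. MACPHERSON, *Stratified Morse Theory*, Springer, Berlin, 1988.

[9] F. J. GOULD AND J. W. TOLLE, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

[10] M. GUIGNARD, *Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space*, SIAM J. Control, 7 (1969), pp. 232–241.

[11] N. HAMADA, K. HAYANO AND H. TERAMOTO, *Constraint qualification for generic parameter families of constraints in optimization*, arXiv:2510.02381, 2025.

[12] M. W. HIRSCH, *Differential Topology*, Springer, New York, 1976.

[13] H. TH. JONGEN, P. JONKER AND F. TWILT, *Nonlinear Optimization in Finite Dimensions*, Kluwer, Dordrecht, 2000.

[14] J. MILNOR, *Lectures on the h-Cobordism Theorem*, Princeton Univ. Press, Princeton, 1965.

[15] M. MORSE, *The existence of polar non-degenerate functions on differentiable manifolds*, Ann. of Math., 71 (1960), pp. 352–383.

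[16] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.

[17] M. TANCER, *Recognition of collapsible complexes is NP-complete*, Discrete Comput. Geom., 55 (2016), pp. 21–38.
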